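# The Pseudo-Dimension of Univariate Radial Basis Function Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the pseudo-dimension of Gaussian radial basis function (RBF) neural networks with one input node and $k$ hidden units. For networks with variable bias and one fixed width shared by all units, Schmitt's rules of signs place this dimension between $2k+1$ and $4k+1$. We show that it lies between $2k+2\sqrt{k}-5/2$ and $2k+\sqrt{8k}$. Thus the bias, a single parameter, contributes $\Theta(\sqrt{k})$. The lower bound is an explicit construction, and the upper bound combines the rule of signs with the Borsuk–Ulam theorem. For networks whose widths vary independently, we determine the pseudo-dimension exactly: it is $4k+1$ for variable bias and $4k-1$ for zero bias. The class of univariate Gaussian mixture densities with $k$ components also has pseudo-dimension exactly $4k-1$.

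## 1 Introduction

If no two functions in a class cross more than $s$ times, then the pseudo-dimension of the class is at most $s+1$. This observation, used by Karpinski and Werther (1993) and Andrianov (1999), turns rules of signs into bounds on one of the basic quantities of learning theory (see, e.g., Anthony and Bartlett, 1999). The argument examines only two of the $2^m$ dichotomies of a shattered set of $m$ points. Hence even an optimal rule of signs need not give an optimal bound on the dimension.

Schmitt (2002a) established optimal rules of signs for univariate Gaussian radial basis function (RBF) neural networks with uniform widths. He deduced that a network with $k$ hidden units has Vapnik-Chervonenkis (VC) dimension $k$ if the bias is zero and $2k+1$ if the bias is variable. For the pseudo-dimension of networks with a fixed uniform width, he obtained the ranges $[k,2k]$ and $[2k+1,4k+1]$, respectively. In the first case the value is easily seen to be $2k$, the number of parameters. In the second case the lower end of the range is the number of parameters, whereas the upper end would mean that the bias doubles the pseudo-dimension, as it does the VC dimension. We know of no later improvement of either end.

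We show that neither end is correct for large $k$. The pseudo-dimension $d(k)$ for fixed uniform width and variable bias satisfies
$$2k+2\sqrt{k}-\frac52\;<\;d(k)\;\le\;2k+\sqrt{8k}.$$
This determines the leading term exactly and, asymptotically, the second term within a factor of $\sqrt2$. For the lower bound we arrange that the bias can select any one of about $2\sqrt k$ blocks of points and label it alternately without the help of a hidden unit. For the upper bound we apply the rule of signs to a pair of dichotomies supplied by the Borsuk–Ulam theorem. The topological step is borrowed from the proofs of Kneser's conjecture by Lovász (1978) and, in particular, Bárány (1978) and Schrijver (1978). Both bounds are proved in Section 3.

Schmitt (2002a) left open the pseudo-dimension for variable widths. The general bound of Karpinski and Macintyre (1997) gives $O(k^4)$. Later, Kalai et al. (2010) showed that a nontrivial linear combination of $N$ Gaussians with distinct variances has at most $2N-2$ zeros. The crossing argument then yields the upper bound $4k+1$ for arbitrary widths, and we claim no novelty for this. The parameter count, on the other hand, is $3k+1$. We construct shattered sets of size $4k+1$, so the upper bound is attained for every $k$. The construction also gives the exact value $4k-1$ for networks with zero bias and for Gaussian mixture densities. It further shows that two fixed widths already allow a linear excess over the number of parameters. These results are derived in Section 4.

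Dimensions exceeding the number of parameters are known for deep networks (Koiran and Sontag, 1997) and for RBF networks with several input nodes (Schmitt, 2002b). Those constructions do not apply to one input node and one hidden layer. For Gaussian mixtures, the closest lower bound we know is due to Akama and Irie (2011). It concerns the VC dimension of superlevel sets and equals $2k$ on the line.

## 2 Rules of Signs and Shattering

All networks in this paper have a single input node. For $c\in\mathbb R$ and $\sigma>0$ we write $G_{c,\sigma}(x)=\exp(-(x-c)^2/\sigma^2)$.

**Definition 1.** *An RBF network with $k$ hidden units computes functions of the form*
$$w_0+w_1G_{c_1,\sigma_1}+\dots+w_kG_{c_k,\sigma_k}.$$
*We call $w_0$ the bias, $w_1,\dots,w_k$ the weights, $c_1,\dots,c_k$ the centers, and $\sigma_1,\dots,\sigma_k$ the widths. Weights and centers are always variable. The network has fixed uniform width if all widths equal one number given in advance.*

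**Definition 2.** *A sample is a list $(x_1,y_1),\dots,(x_m,y_m)$ of points in $\mathbb R^2$, and a pattern is a vector $\varepsilon\in\{-1,1\}^m$. A function $f$ realizes $\varepsilon$ if $f(x_j)\ge y_j$ holds exactly for those $j$ with $\varepsilon_j=1$. It realizes $\varepsilon$ strictly if $\varepsilon_j(f(x_j)-y_j)>0$ for all $j$. A class of functions (strictly) shatters the sample if every pattern is (strictly) realized by one of its members. The pseudo-dimension of the class is the largest size of a shattered sample.*

The inputs $x_j$ of a shattered sample are necessarily distinct.

**Definition 3.** *Sign changes in a finite sequence are counted after deleting its zero entries. For $f:\mathbb R\to\mathbb R$, let $V(f)$ be the supremum of the number of sign changes of $f(x_1),\dots,f(x_n)$ over all finite sequences $x_1<\dots<x_n$.*

A bound $V(f)\le s$ is preserved under pointwise limits, because a violation consists of finitely many strict inequalities. We use the strong RBF rule of signs in the following form.

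**Theorem 1 (Schmitt, 2002a, Theorem 1).** *If $c_1\le\dots\le c_n$, then $V(\sum_i w_iG_{c_i,\sigma})$ is at most the number of sign changes of $w_1,\dots,w_n$.*

The next two statements are instances of the classical variation-diminishing property of the Gaussian kernel (Karlin, 1968). Corollary 3(b) is the bound of Kalai et al. (2010), stated for sign changes and obtained by their deconvolution argument. We include the short proofs.

**Lemma 2.** *Let $F:\mathbb R\to\mathbb R$ be bounded and continuous, and let*
$$f(x)=\int_{\mathbb R}F(c)\,G_{c,\sigma}(x)\,dc+\sum_{i=1}^n v_iG_{c_i,\sigma}(x).$$
*Then $V(f)\le V(F)+2n$. If $F\ge0$, then $V(f)$ is at most twice the number of negative $v_i$.*

*Proof.* The integral is the pointwise limit, as $l\to\infty$, of the Riemann sums $\sum_{|j|\le l^2}l^{-1}F(j/l)\,G_{j/l,\sigma}$. The weights of such a sum, ordered by their centers, have at most $V(F)$ sign changes. Inserting a weight $v_i$ at its place creates at most two more. If $F\ge0$, every sign change in the resulting sequence involves a negative $v_i$, and each of these is involved in at most two. Now apply Theorem 1 and pass to the limit. □

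**Corollary 3.**

*(a) If $f$ is computed by a network with uniform widths, nonnegative bias, and at most $n$ negative weights, then $V(f)\le 2n$.*

*(b) If $f$ is computed by a network with $N\ge1$ hidden units of arbitrary widths, then $V(f)\le2N$. If the bias is zero, then $V(f)\le 2N-2$.*

*Proof.* For (a), apply Lemma 2 with a constant function $F\ge0$.

For (b), suppose first that the bias is zero. We use induction on $N$, the case $N=1$ being clear. By taking limits we may assume $\sigma_N<\sigma_i$ for all $i<N$. Put $\tau_i=(\sigma_i^2-\sigma_N^2)^{1/2}$. Then $G_{c_i,\sigma_i}(x)$ is a positive multiple of $\int G_{c_i,\tau_i}(c)\,G_{c,\sigma_N}(x)\,dc$. So $f$ has the form in Lemma 2 with $\sigma=\sigma_N$ and $n=1$, where $F$ is computed by a zero-bias network with $N-1$ units. Hence $V(f)\le(2N-4)+2$. Finally, a bias $w_0$ is the pointwise limit of $w_0G_{0,\sigma}$ as $\sigma\to\infty$, and so counts as one more unit. □

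## 3 Pseudo-Dimension for Fixed Uniform Width

Let $d(k)$ denote the pseudo-dimension of the network with $k$ hidden units, variable bias, and fixed uniform width. Rescaling the input shows that $d(k)$ does not depend on the width, which we take to be $1$.

**Theorem 4.** *For every $k\ge1$,*
$$2k+2\sqrt k-\frac52\;<\;d(k)\;\le\;2k+\sqrt{8k}.$$

### 3.1 Lower Bound

As the bias increases, a constant function realizes an increasing sequence of patterns. We let the bias choose one of them and use the hidden units to correct its errors.

A *run* of a pattern is a maximal interval of indices on which the pattern is constant. For patterns $\varepsilon$ and $\beta$, let $\operatorname{cost}(\varepsilon,\beta)$ be the number of runs of $\varepsilon$ that contain an index $j$ with $\varepsilon_j\ne\beta_j$. A *chain* is a set of patterns that is totally ordered by coordinatewise comparison.

**Lemma 5.** *Let $k\ge 1$, and let $B\subseteq\{-1,1\}^m$ be a chain such that for every pattern $\varepsilon$ some $\beta\in B$ satisfies $\operatorname{cost}(\varepsilon,\beta)\le k$. Then the network with $k$ hidden units of width $1$ and variable bias strictly shatters a sample of size $m$.*

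*Proof.* List $B$ in increasing order as $\beta^1,\dots,\beta^n$, and put
$$y_j=\tfrac12+\bigl|\{l:\beta^l_j=-1\}\bigr|.$$
For $1\le l\le n$, the number $l-y_j$ has sign $\beta^l_j$ and satisfies $1/2\le|l-y_j|\le n$. Let $M=n+2k$, define $\Delta>0$ by $\exp(\Delta^2/4)=M$, and put $x_j=j\Delta$.

For an interval of indices $R=\{a,\dots,b\}$ consider
$$g_R(x)=\exp\Bigl(\bigl(x-(a-\tfrac12)\Delta\bigr)\bigl((b+\tfrac12)\Delta-x\bigr)\Bigr).$$
This is a positive multiple of a Gaussian of width $1$. It satisfies $g_R(x_j)\ge M$ for $j\in R$ and $g_R(x_j)\le1/M$ for $j\notin R$.

Given $\varepsilon$, choose $l$ with $\operatorname{cost}(\varepsilon,\beta^l)\le k$. Let $f=l+\sum_R\varepsilon_R\,g_R$, where $R$ ranges over the runs counted in the cost and $\varepsilon_R$ is the value of $\varepsilon$ on $R$. If $j$ lies in one of these runs, then
$$\varepsilon_j(f(x_j)-y_j)\ge M-n-k/M>0.$$
Otherwise $\varepsilon_j=\beta^l_j$, and
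$$\varepsilon_j(f(x_j)-y_j)\ge 1/2-k/M>0.$$
Thus $f$ realizes $\varepsilon$ strictly. □

The two constant patterns take care of every $\varepsilon$ with at most $2k+1$ runs. If $m$ is not much larger than $2k$, each remaining pattern is almost alternating. The following chain is designed so that one of its members agrees with such a pattern on a whole block.

**Lemma 6.** *If $t$ is a positive integer with $t(t+3)\le4k$, then $d(k)\ge2k+t$.*

*Proof.* Let $m=2k+t$. Starting at index $1$, mark off consecutive blocks $I_1,\dots,I_t$ with $|I_i|=t-i+3$. They fit, since their total length is $t(t+5)/2\le m$. For $1\le i\le t$ define
$$\beta^i_j=\begin{cases}1&\text{if $j$ lies to the left of $I_i$,}\\(-1)^{i+j}&\text{if $j\in I_i$,}\\-1&\text{if $j$ lies to the right of $I_i$.}\end{cases}$$
Together with the two constant patterns, these form a chain. We verify the hypothesis of Lemma 5.

Fix a pattern $\varepsilon$. Call a pair $(j,j+1)$ a *repetition* if $\varepsilon_j=\varepsilon_{j+1}$. The repetitions are exactly the sign changes of the sequence $u_j=(-1)^j\varepsilon_j$. Let $i$ be the least index such that $\varepsilon$ agrees with $\beta^i$ on $I_i$, and put $i=t+1$ if there is none. For each $l<i$, the block $I_l$ contains an index $j$ with $u_j=-(-1)^l$. These values alternate with $l$. Therefore
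$$I_1\cup\dots\cup I_{i-1}\ \text{ contains at least $i-2$ repetitions.}\tag{1}$$

If $i=t+1$, then $\varepsilon$ has at most $m-(t-1)=2k+1$ runs. One of the two signs occupies at most $k$ runs, and the constant pattern of the other sign has cost at most $k$.

Now let $i\le t$. Suppose there are $a$ indices to the left of $I_i$ and $b$ to its right, so that $a+b=2k+i-3$. By (1), the restriction of $\varepsilon$ to the left part has at most $a-i+2$ runs, of which at most $(a-i+3)/2$ are negative. The restriction to the right part has at most $(b+1)/2$ positive runs. Every run of $\varepsilon$ that disagrees somewhere with $\beta^i$ contains a negative run of the left part or a positive run of the right part. Hence
$$\operatorname{cost}(\varepsilon,\beta^i)\le\frac{a+b-i+4}{2}=k+\frac12.$$
Since the cost is an integer, it is at most $k$. □

### 3.2 Upper Bound

Two functions computed by the network can cross $4k$ times. By Corollary 3(a), however, they cross little more than $2k$ times if they have nearly the same number of positive weights. We look for two such functions that realize nearly opposite and nearly alternating patterns.

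Our tool is the Lyusternik–Shnirel'man form of the Borsuk–Ulam theorem (see Matoušek, 2003, Section 2.1): *if the sphere $S^r$ is covered by $r+1$ closed sets, then one of them contains a pair of antipodal points.* Patterns are attached to points of the sphere by means of the following standard fact, which underlies the moment-curve proof of Gale's lemma (see Matoušek, 2003, Section 3.5).

**Lemma 7.** *If $P$ is a nonzero real polynomial of degree at most $r$, then the sequence $(-1)^jP(j)$, $j=1,\dots,m$, has at least $m-1-r$ sign changes.*

*Proof.* We may assume $m>r$, so that some entry is nonzero. Let $z$ be the number of zero entries, and let $e$ be the number of pairs of successive nonzero entries having the same sign. The number of sign changes is $m-1-z-e$.

Consider one of these $e$ pairs, at positions $a<b$. The polynomial has $b-a-1$ integer roots in $(a,b)$. Since $P(a)P(b)$ has sign $(-1)^{b-a}$, its number of roots in $(a,b)$, counted with multiplicity, has the parity of $b-a$. So that number is at least $b-a$. Each of the $e$ pairs thus accounts for an additional root, and $z+e\le r$. □

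**Lemma 8.** *For all positive integers $k$ and $n$, we have $d(k)\le 2k+2n+\lfloor k/n\rfloor-1$.*

*Proof.* Consider a shattered sample with inputs $x_1<\dots<x_m$. For each pattern $\varepsilon$, fix parameters such that the resulting function $f_\varepsilon$ realizes $\varepsilon$. Let $p(\varepsilon)\in\{0,\dots,k\}$ be the number of its positive weights, the bias not included. Put $r=\lfloor k/n\rfloor$, and give $\varepsilon$ the color $\lfloor p(\varepsilon)/n\rfloor\in\{0,\dots,r\}$.

Identify $S^r$ with the set of polynomials of degree at most $r$ whose coefficient vector has Euclidean norm $1$. The closed sets
$$A_\varepsilon=\{P\in S^r:\ \varepsilon_j(-1)^jP(j)\ge0\ \text{ for }j=1,\dots,m\}$$
cover $S^r$. Uniting the sets that belong to patterns of the same color, we obtain a cover by $r+1$ closed sets. Hence there are a polynomial $P$ and patterns $\varepsilon,\varepsilon'$ of the same color with $P\in A_\varepsilon$ and $-P\in A_{\varepsilon'}$. Exchanging $(\varepsilon,P)$ with $(\varepsilon',-P)$ if necessary, we may assume that $D=f_\varepsilon-f_{\varepsilon'}$ has nonnegative bias.

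If $(-1)^jP(j)>0$, then $\varepsilon_j=1$ and $\varepsilon'_j=-1$, so $f_\varepsilon(x_j)\ge y_j>f_{\varepsilon'}(x_j)$ and $D(x_j)>0$. Likewise, $(-1)^jP(j)<0$ implies $D(x_j)<0$. By Lemma 7,
$$V(D)\ge m-1-r.$$
On the other hand, $D$ has at most $(k-p(\varepsilon))+p(\varepsilon')$ negative weights. Since the colors agree, this number is at most $k+n-1$. By Corollary 3(a),
$$V(D)\le2(k+n-1).$$
Comparing the two inequalities gives $m\le 2k+2n+r-1$. □

*Proof of Theorem 4.* Let $t\ge1$ be the largest integer with $t(t+3)\le4k$. Then $(t+5/2)^2>(t+1)(t+4)>4k$, so $t>2\sqrt k-5/2$. The lower bound follows from Lemma 6.

For the upper bound, put $s=\sqrt{k/2}$ and $n=\lceil s\rceil$. Then
$$2n+\frac kn=\sqrt{8k}+\frac{2(n-s)^2}{n}\le\sqrt{8k}+1.$$
The last inequality follows from $0\le n-s<1$ if $n\ge2$, and from $s\ge1/\sqrt2$ if $n=1$. Now apply Lemma 8. □

The smallest case is settled exactly, and we shall need it later.

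**Corollary 9.** *We have $d(1)=4$, and a sample of size $4$ is strictly shattered.*

*Proof.* Theorem 4 gives $d(1)\le4$. Conversely, apply Lemma 5 to the chain
$$(-,-,-,-),\quad(+,-,-,-),\quad(+,+,-,+),\quad(+,+,+,+).$$
A pattern with at most three runs has cost at most $1$ with respect to one of the constant patterns. Each of the two alternating patterns differs from a member of the chain in a single position. □

The term of order $\sqrt k$ requires both the bias and weights of both signs. For zero bias the pseudo-dimension is exactly $2k$. The upper bound is due to Schmitt (2002a, Theorem 8). For the lower bound, note that one unit can take any two positive values at two given inputs, and use $k$ pairs of inputs placed far apart. For variable bias and nonnegative weights, Corollary 3(a) allows two functions to cross only $2k$ times, so the pseudo-dimension is at most $2k+1$.

## 4 Pseudo-Dimension for Nonuniform Widths

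### 4.1 Variable Widths

When the widths vary independently, the crossing argument loses nothing.

**Theorem 10.** *Let $k\ge1$. The univariate RBF network with $k$ hidden units and independently variable widths has pseudo-dimension $4k+1$ if the bias is variable, and $4k-1$ if the bias is zero. Both values remain the same if the weights are required to be positive. The class of convex combinations of $k$ univariate normal densities, with arbitrary means and variances, also has pseudo-dimension $4k-1$.*

The construction rests on interpolation problems that have two solutions. The choice between the solutions labels one further point.

**Definition 4.** *A class $\mathcal H$ of continuous functions has a fork of order $r\ge 1$ if there are distinct inputs $z_0,\dots,z_r$, real numbers $y_0,\dots,y_r$, and $\delta>0$ with the following property. Whenever $|v_i-y_i|\le\delta$ for $i=1,\dots,r$, there exist $h_+,h_-\in\mathcal H$ such that*
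$$h_+(z_i)=h_-(z_i)=v_i\quad(1\le i\le r),\qquad h_-(z_0)<y_0<h_+(z_0).$$

The next lemma replaces one interpolation point by a small copy of an entire shattered sample. The value interpolated at that point serves as the bias for the copy.

**Lemma 11.** *Suppose that $\mathcal H$ has a fork of order $r$, and that the network with $k\ge0$ hidden units, variable widths, positive weights, and variable bias strictly shatters a sample of size $m$. Let $h$ range over $\mathcal H$, and let $g$ range over the functions of this network that have zero bias. Then each of the following classes strictly shatters a sample of size $m+r$:*

*(a) the functions $h+g$;*

*(b) the functions $(1-\int g)\,h+g$ with $\int g<1$.*

*Proof.* Let $(\xi_1,\eta_1),\dots,(\xi_m,\eta_m)$ be the given sample. For each pattern $\varepsilon$, choose a function $b_\varepsilon+g_\varepsilon$ that realizes it strictly, where $b_\varepsilon$ is the bias. Choose $\lambda\in(0,\delta]$ such that $\lambda|b_\varepsilon|\le\delta$ for all $\varepsilon$. For $\rho>0$, consider the $m+r$ points
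$$(z_1+\rho\xi_j,\ y_1+\lambda\eta_j)\quad(1\le j\le m),\qquad (z_i,y_i)\quad(i=0,2,3,\dots,r).$$

Prescribe a pattern $\varepsilon$ on the first group and signs $\alpha_0,\alpha_2,\dots,\alpha_r$ on the second. The fork provides a function $h\in\mathcal H$, independent of $\rho$, with
$$h(z_1)=y_1+\lambda b_\varepsilon,\qquad h(z_i)=y_i+\lambda\alpha_i\quad(2\le i\le r),\qquad\alpha_0(h(z_0)-y_0)>0.$$
Put $g(x)=\lambda g_\varepsilon((x-z_1)/\rho)$ and $f=h+g$. Since $h$ is continuous and $g_\varepsilon$ vanishes at infinity, we have, as $\rho\to0$,
$$\begin{aligned}f(z_1+\rho\xi_j)-(y_1+\lambda\eta_j)&\longrightarrow\lambda\bigl(b_\varepsilon+g_\varepsilon(\xi_j)-\eta_j\bigr),\\ f(x)&\longrightarrow h(x)\qquad\text{for each }x\ne z_1.\end{aligned}\tag{2}$$
So $f$ strictly realizes the prescribed signs for all sufficiently small $\rho$. There are finitely many prescriptions, and hence one value of $\rho$ works for all of them. This proves (a).

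Moreover, $\int g=\lambda\rho\int g_\varepsilon$ tends to zero. Therefore (2) also holds for $f=(1-\int g)h+g$, which proves (b). □

It remains to exhibit the forks.

**Lemma 12.** *The class of functions $w_0+w_1G_{c,\sigma}$, with $w_1>0$ and all four parameters variable, has a fork of order $4$.*

*Proof.* The class consists of the functions $-a+\exp(q)$, where $a$ is real and $q$ is a quadratic polynomial with negative leading coefficient. We take
$$(z_1,z_2,z_3,z_4)=(0,2,3,4),\qquad y=(y_1,y_2,y_3,y_4)=(0,8,6,1).$$
Every polynomial $q$ of degree at most $2$ satisfies
$$-q(0)+6q(2)-8q(3)+3q(4)=0.\tag{3}$$
Accordingly, for $v\in\mathbb R^4$ and $a>-\min_i v_i$ we define
$$\varphi_v(a)=-\log(v_1+a)+6\log(v_2+a)-8\log(v_3+a)+3\log(v_4+a).$$
For $v=y$ we find
$$\lim_{a\downarrow0}\varphi_y(a)=+\infty,\qquad\varphi_y(1)=\log\frac{9^6\cdot2^3}{7^8}=\log\frac{4251528}{5764801}<0,$$
and $\varphi_y(a)=3/a+O(a^{-2})$ as $a\to\infty$. Hence there are numbers $0<a_1<a_2<a_3<a_4$ at which $\varphi_y$ has the signs $+,-,-,+$. Choose $0<\delta<\min(a_1,1)$ so small that $\varphi_v$ has the same signs at these four numbers for all $v$ in the cube $K=\{v:\max_i|v_i-y_i|\le\delta\}$.

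For $(v,a)\in K\times[a_1,a_4]$, let $q_{v,a}$ be the polynomial of degree at most $2$ with $q_{v,a}(z_i)=\log(v_i+a)$ for $i=1,2,3$. Since $v_2>\max(v_1,v_3)$, its coefficient of $x^2$ is negative. Its coefficients depend continuously on $(v,a)$, which ranges over a compact set. So $\exp(q_{v,a}(x))\to0$ as $x\to\infty$, uniformly in $(v,a)$. Fix $z_0>4$ such that $\exp(q_{v,a}(z_0))<a_3-a_2$ for all $(v,a)$, and put $y_0=-a_2$.

Given $v\in K$, choose zeros $a'\in(a_1,a_2)$ and $a''\in(a_3,a_4)$ of $\varphi_v$, and let
$$h_+=-a'+\exp(q_{v,a'}),\qquad h_-=-a''+\exp(q_{v,a''}).$$
Both functions take the value $v_i$ at $z_i$. This holds by definition for $i\le3$, and for $i=4$ it follows from (3) and $\varphi_v(a')=\varphi_v(a'')=0$. Finally,
$$h_-(z_0)<-a_3+(a_3-a_2)=y_0<-a'<h_+(z_0).$$
This is the required fork. □

**Lemma 13.** *The class of univariate normal densities has a fork of order $2$.*

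*Proof.* Let $N_{\mu,s}$ be the normal density with mean $\mu$ and standard deviation $s$, and take $(z_0,z_1,z_2)=(0,-1,1)$. The function $s\mapsto N_{0,s}(1)$ is positive and continuous, and it tends to $0$ both as $s\to0$ and as $s\to\infty$. So there are $s'<1<s''$ at which it takes the same value. Let $y_1=y_2$ be this value, and choose $y_0$ with $N_{0,s''}(0)<y_0<N_{0,s'}(0)$.

At $(0,s)$, the Jacobian matrix of the map
$$(\mu,s)\mapsto(\log N_{\mu,s}(-1),\ \log N_{\mu,s}(1))$$
has the columns $s^{-2}(-1,1)^{\top}$ and $(s^{-3}-s^{-1})(1,1)^{\top}$. It is nonsingular for $s\ne1$. By the inverse function theorem, every $(v_1,v_2)$ close enough to $(y_1,y_2)$ is interpolated both by a density $h_+$ with parameters near $(0,s')$ and by a density $h_-$ with parameters near $(0,s'')$. By continuity, these satisfy $h_-(0)<y_0<h_+(0)$. □

*Proof of Theorem 10.* Consider a shattered sample of size $m$, ordered by its inputs, and let $f$ and $\tilde f$ realize the two alternating patterns. Then $V(f-\tilde f)\ge m-1$, and $f-\tilde f$ is computed with $2k$ hidden units. Corollary 3(b) gives $m\le4k+1$ for variable bias and $m\le4k-1$ for zero bias.

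For the lower bounds, we start from the constant functions, which strictly shatter one point. By Lemmas 11(a) and 12, each additional hidden unit adds four points. So $k$ units with positive weights and variable bias strictly shatter $4k+1$ points.

Now take the sample of size $4k-3$ obtained for $k-1$ units, and apply Lemma 11(b) with the fork of Lemma 13. The functions $(1-\int g)h+g$ occurring there are convex combinations of $k$ normal densities with positive coefficients, and they shatter $4k-1$ points. These functions are also computed by the network with $k$ units, zero bias, and positive weights. This proves the remaining claims. □

### 4.2 Two Fixed Widths

Schmitt (2002a, Lemma 11) showed that the strong rule of signs fails once two width values are allowed. The same is true of the upper bound in Theorem 4, even if the width of each unit is prescribed and the network has only $2k$ parameters.

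**Corollary 14.** *There is a constant $\rho_0>0$ such that the following holds for all $0<\rho<\rho_0$ and $n\ge1$. The zero-bias network with $k=3n$ hidden units, $n$ of fixed width $1$ and $2n$ of fixed width $\rho$, has pseudo-dimension at least $8k/3$.*

*Proof.* By Corollary 9, some sample $(\xi_j,\eta_j)$, $1\le j\le4$, is strictly shattered by sixteen functions $b_\varepsilon+g_\varepsilon$, where each $g_\varepsilon$ is a multiple of a Gaussian of width $1$. Choose $\lambda>0$ with $\lambda|b_\varepsilon|<1$ for all $\varepsilon$. For any two patterns $\varepsilon,\varepsilon'$, there is a multiple $h$ of a Gaussian of width $1$ with $h(0)=1+\lambda b_\varepsilon$ and $h(1)=1+\lambda b_{\varepsilon'}$. As in (2), for all sufficiently small $\rho$ the functions
$$h(x)+\lambda g_\varepsilon(x/\rho)+\lambda g_{\varepsilon'}((x-1)/\rho)$$
strictly shatter the eight points $(z+\rho\xi_j,\,1+\lambda\eta_j)$, where $z\in\{0,1\}$ and $1\le j\le4$.

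These finitely many functions vanish at infinity. If $n$ translates of the sample are placed far enough apart, their union is therefore shattered by sums of the translated functions. □

## 5 Conclusion

We have determined how far the pseudo-dimension bound $4k+1$ for univariate Gaussian RBF networks with variable bias can be improved in two cases. For a fixed uniform width, the true value is $2k+\Theta(\sqrt k)$. Thus the bias is worth $\Theta(\sqrt k)$ hidden units in terms of pseudo-dimension, although it is worth $k+1$ hidden units in terms of VC dimension. For independently variable widths, the bound $4k+1$ is exact, and each unit contributes four points with its three parameters.

Two questions remain open. First, we do not know whether $(d(k)-2k)/\sqrt k$ converges. All its limit points lie in $[2,2\sqrt2]$. Second, for networks with variable bias and a common width that is itself variable, our results only place the pseudo-dimension between $2k+2\sqrt k-5/2$ and $4k+1$. The proof of Lemma 8 does not apply there, since the two functions being compared may have different widths.
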